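# Exponential Peaking in Robust Steady-State-Aware Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust steady-state-aware Model Predictive Control (MPC) adds a tube to steady-state-aware MPC and re-optimizes the nominal initial state at every step. Its convergence analysis leaves the weights on the artificial steady state to the designer. We study how far that analysis can be strengthened to a transient bound valid for all such weights. We consider symmetric full-dimensional tubes and trajectories on which no state, input, or terminal constraint is active. Without the tube, the initial error is amplified by a factor that depends only on the contraction rate of the terminal controller. With the tube, on $d$ decoupled copies of any stabilizable single-input plant, each with the same polytopic tube, some weights amplify it exponentially in $d$ even when the disturbance is zero. We also prove an exponential upper bound for general plants, provided the disturbances leave slack in the tube. For $n$ integrators with a deadbeat tube gain and disturbances limited to a fraction $\rho\in(0,1)$ of the design bound, the amplification is exponential for every symmetric convex disturbance set with nonempty interior. For a ball it is exactly $(1-\rho^2)^{-(n-1)/2}$.

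## I. Introduction

Model Predictive Control (MPC) can be run with a short horizon if the steady state being tracked is itself a decision variable [1]. Steady-State-Aware MPC (SSA-MPC) [2] penalizes both the output error of this artificial steady state and its distance from a preferred configuration. Jafari Ozoumchelooei and Hosseinzadeh [3] combine it with the tube construction of [4], [5] to obtain Robust SSA-MPC (RSSA-MPC). They analyze feasibility and convergence, and reduce the final offset by taking the steady-state weights small relative to the output weight [3, Remark 4.3].

Such tuning calls for a transient guarantee that does not depend on the weights. The decrease of the optimal cost, on which [3]–[5] rely, bounds the overshoot only by the square root of a condition number, and this number can diverge as the weights vanish. The transient analyses in [6], [7] concern the accumulated cost of nominal schemes. We know of no earlier weight-independent estimate of the overshoot of the tube scheme, from above or below.

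The closest results come from optimization, since re-optimizing the nominal state minimizes a convex function over a moving ball. For exact Euclidean steps, the distance to the minimizer never increases [8]. A linearized variant in general norms, where that monotonicity is unavailable, is studied in [9]. Gradient descent on a convex quadratic in $\mathbb R^n$ has worst-case path length of order $\sqrt n$ times the initial distance [10]. Greedy Euclidean projection onto general nested convex sets can have exponential length [11], but it never moves away from the target. In our examples the cost is quadratic and the distance itself grows exponentially. The first example follows the doubling pattern of Wilkinson's example for Gaussian elimination [12].

This paper makes four contributions, all for trajectories with inactive constraints: i) a dimension-free overshoot bound for SSA-MPC; ii) an exponential lower bound for RSSA-MPC on decoupled plants with zero disturbance, for any horizon and any positive definite stage weights; iii) an exponential upper bound on its overshoot and settling time when the tube has slack; and iv) for integrators, the exact overshoot with a spherical tube, and an exponential lower bound for every symmetric tube shape under a fixed nonzero disturbance level.

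Section II formulates the problem. Section III derives the closed loop and treats SSA-MPC. Section IV proves the general bounds, Section V treats integrators, and Section VI concludes.

**Notations:** We write $\|x\|_Q^2=x^\top Qx$. The symbols $\oplus$ and $\ominus$ are the Minkowski sum and the Pontryagin difference. The norm with unit ball $\mathcal F$ is $\|\cdot\|_{\mathcal F}$. The Euclidean unit ball of $\mathbb R^d$ is $\mathbb B^d$, the standard basis vectors are $\mathbf e_k$, and $\mathbf 1$ is the vector of ones.

## II. Preliminaries and Problem Statement

**Problem Setting:** The plant is

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+Du(t), \tag{1}$$

with $x(t)\in\mathcal X\subset\mathbb R^n$, $u(t)\in\mathcal U$, and $w(t)\in\mathcal W$. A basis of the kernel of $[A-I\ \ B]$ parameterizes the nominal steady states as $(M_1\theta,M_2\theta)$, with output $L\theta$.

*Assumption 2.1:* $(A,B)$ is stabilizable, $B$ has full column rank, and $0\in\mathcal W$. The sets $\mathcal X$ and $\mathcal U$ are convex and compact, with the origin in their interiors.

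The rank condition makes $M_1$ injective.

**Tube of Trajectories:** Fix a gain $K$ for which $A_K=A+BK$ is Schur, and a tube cross-section $\mathcal F$.

*Assumption 2.2:* $\mathcal F=-\mathcal F$ is convex and compact, has nonempty interior, and satisfies $A_K\mathcal F\oplus\mathcal W\subseteq\mathcal F$.

Both assumptions hold throughout. The set $\mathcal F$ may be the minimal invariant set or an invariant outer approximation of it.

**Controller:** Fix a horizon $N\ge1$ and stage weights $Q_x,Q_u\succ0$. Let $P\succ0$ solve the associated algebraic Riccati equation, let $K_\infty$ be the optimal gain, and put $A_\infty=A+BK_\infty$. RSSA-MPC [3] minimizes

$$\sum_{k=0}^{N-1}\Big(\|\bar x_k-M_1\theta\|_{Q_x}^2+\|\bar u_k-M_2\theta\|_{Q_u}^2\Big)+\|\bar x_N-M_1\theta\|_P^2+g(\theta) \tag{2a}$$

over $\theta,\bar x_0,\bar u_0,\dots,\bar u_{N-1}$, subject to

$$\bar x_{k+1}=A\bar x_k+B\bar u_k,\qquad x(t)-\bar x_0\in\mathcal F, \tag{2b}$$

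$$(\bar x_k,\bar u_k)\in\bar{\mathcal Z}:=(\mathcal X\ominus\mathcal F)\times(\mathcal U\ominus K\mathcal F),\qquad(\bar x_N,\theta)\in\Omega. \tag{2c}$$

It applies $u(t)=\bar u_0^*+K(x(t)-\bar x_0^*)$. The set $\Omega$ requires that $(M_1\theta,M_2\theta)\in(1-\epsilon_0)\bar{\mathcal Z}$ for a fixed $\epsilon_0\in(0,1)$, and that the law $M_2\theta+K_\infty(\bar x-M_1\theta)$ keep the nominal state and input in $\bar{\mathcal Z}$. SSA-MPC is the same scheme without tube or disturbance.

The offset cost is

$$g(\theta)=\|r-L\theta\|_{Q_r}^2+\|M_1\theta-\bar x_{\rm des}\|_{Q_{sx}}^2+\|M_2\theta-\bar u_{\rm des}\|_{Q_{su}}^2 .$$

We call $Q_r\succ0$ and $Q_{sx},Q_{su}\succeq0$ the *offset weights*, and require

$$S:=L^\top Q_rL+M_1^\top Q_{sx}M_1+M_2^\top Q_{su}M_2\succ0 .$$

Then $g(\theta)=\|\theta-\theta^\circ\|_S^2+\text{const}$, and the target $(x^\circ,u^\circ)=(M_1\theta^\circ,M_2\theta^\circ)$ is unique. Every $S\succ0$ occurs: take $Q_{su}=0$ and $Q_r$ small, and solve for $Q_{sx}$ using the injectivity of $M_1$.

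**Goal:** We study the closed loop with (2c) omitted. Remark 3.2 transfers the results to the full problem.

*Definition 2.3:* For $\mathcal W_0\subseteq\mathcal W$, the *peaking factor* $\Gamma(\mathcal W_0)$ is the least $\Gamma\in[0,\infty]$ such that

$$\|x(t)-x^\circ\|_{\mathcal F}\le\Gamma\,\big(\|x(0)-x^\circ\|_{\mathcal F}+1\big)$$

for all offset weights, all $x(0)$, all disturbance sequences in $\mathcal W_0$, and all $t\ge0$.

*Problem 2.4:* Decide whether $\Gamma(\mathcal W_0)$ is finite, and determine how it grows with the size of the plant.

## III. The Closed Loop Away from the Constraints

Translate coordinates so that $\theta^\circ=0$. Write $\langle x,y\rangle=x^\top Py$ and $|x|=\|x\|_P$. Let $a$ be the induced norm of $A_\infty$. Since $P-A_\infty^\top PA_\infty\succeq Q_x\succ0$, we have $a<1$. Define

$$H=I-M_1(M_1^\top PM_1+S)^{-1}M_1^\top P,\qquad \Phi=I-(I-A_\infty)H,\qquad V(z)=\langle z,Hz\rangle .$$

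With respect to $\langle\cdot,\cdot\rangle$, the matrix $H$ is self-adjoint and $0\prec H\preceq I$. Let $z(t)$ and $\theta(t)$ denote the optimal $\bar x_0$ and $\theta$ at time $t$.

*Lemma 3.1:* For every $N$, the pair $(z(t),\theta(t))$ is the unique minimizer of

$$|z-M_1\theta|^2+\theta^\top S\theta\qquad\text{subject to }x(t)-z\in\mathcal F. \tag{3}$$

Moreover, $z(t)$ minimizes $V$ over $x(t)-\mathcal F$, and $z(t)-M_1\theta(t)=Hz(t)$. The closed loop satisfies

$$x(t+1)=\Phi z(t)+A_K\big(x(t)-z(t)\big)+w(t), \tag{4}$$

$$V(z(t+1))\le V(\Phi z(t))\le V(z(t))-(1-a^2)|Hz(t)|^2 . \tag{5}$$

*Proof:* By the Riccati equation, minimizing (2a) over the inputs gives (3), with $\bar u_k=M_2\theta+K_\infty(\bar x_k-M_1\theta)$. Minimizing next over $\theta$ gives $z-M_1\theta=Hz$ and the value $V(z)$. The next nominal state is $M_1\theta+A_\infty Hz=\Phi z$, which yields (4). By Assumption 2.2, $\Phi z(t)$ is feasible at time $t+1$. This is the first inequality in (5). The second follows by evaluating the objective in (3) at $(\Phi z(t),\theta(t))$. ∎

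*Remark 3.2:* We have $|Hz|\le|z|$ and $|M_1\theta|\le|z|$. Hence all predicted states and inputs, including those beyond the horizon, lie within a constant times $|z|$ of the target, and the constant does not depend on $S$. Suppose that the target is interior to $(1-\epsilon_0)(\mathcal X\times\mathcal U)$, as it is when $r$, $\bar x_{\rm des}$, and $\bar u_{\rm des}$ vanish. Then (2c) holds automatically whenever $x(t)-x^\circ$ and $\mathcal F$ are small.

Multiplying $x(0)-x^\circ$, $\mathcal F$, $\mathcal W$, and $w$ by a common positive number multiplies the error trajectory by that number. Thus every lower bound below is also a lower bound for the fully constrained scheme, when the disturbance bound is allowed to be small.

We first show that the nominal scheme does not peak, whatever the weights.

*Theorem 3.3:* For every $S\succ0$, $z\in\mathbb R^n$, and $t\ge0$,

$$|\Phi^tz|\le\Gamma_0|z|,\qquad\Gamma_0:=9/(1-a)^2 .$$

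In particular, SSA-MPC with inactive constraints satisfies $|x(t)-x^\circ|\le\Gamma_0|x(0)-x^\circ|$.

*Proof:* Complexify the space. Let $|\zeta|>1$, $y=(\zeta I-\Phi)x$, $e=Hx$, and $v=\langle x,Hx\rangle\ge|e|^2$. Then

$$\langle y,e\rangle=\zeta v-(v-|e|^2)-\langle A_\infty e,e\rangle .$$

The right side has modulus at least $(1-a)|e|^2$, so $|e|\le|y|/(1-a)$. Since $(\zeta-1)x=y-(I-A_\infty)e$, we obtain Ritt's resolvent condition

$$|(\zeta I-\Phi)^{-1}|\le\frac{2}{(1-a)|\zeta-1|}.$$

This condition is known to imply power boundedness (see [13]), and we recall the argument. For $t\ge1$,

$$(t+1)\Phi^t=\frac1{2\pi i}\oint_{|\zeta|=s}\zeta^{t+1}(\zeta I-\Phi)^{-2}d\zeta,\qquad s^2=1+2/t .$$

The mean of $|\zeta-1|^{-2}$ on this circle is $1/(s^2-1)$. Therefore

$$|\Phi^t|\le\frac4{(1-a)^2}\,\frac{s^{t+2}}{(t+1)(s^2-1)}\le\frac4{(1-a)^2}\,\frac{\mathrm e\,(t+2)}{2(t+1)}\le\Gamma_0. \qquad\blacksquare$$

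## IV. Peaking Properties of RSSA-MPC

We say that the plant has *$d$ decoupled axes* if $A$, $B$, and $K$ are block diagonal with $d$ single-input blocks, and $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_d$. The stage weights remain arbitrary. By stabilizability, the steady states of axis $j$ form a line. We span its state component by a vector $m_j$ with $\|m_j\|_{\mathcal F_j}=1$, so that $M_1\theta=(\theta_1m_1,\dots,\theta_dm_d)$.

The source of peaking is that re-optimization moves each axis at a speed set by the tube. The offset cost selects only the direction. An arbitrarily weak coupling can therefore drive an axis away from its target at full speed, and that axis then drives the next one.

*Theorem 4.1:* Suppose that the plant has $d$ decoupled axes.

i) Let $A_K\mathcal F\subseteq\lambda\mathcal F$ with $0\le\lambda<1$. Let $\rho\in[0,1)$ be such that $w_\rho:=\rho M_1\mathbf 1\in\mathcal W$; the value $\rho=0$ is always allowed. Then

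$$\Gamma(\{w_\rho\})\ge\Big(\frac2{1+\lambda-\rho}\Big)^{d-1}.$$

ii) Let $\mathcal F$ be a polytope, and let $k\ge1$ satisfy $A_K^k\mathcal F\subseteq\frac12\mathcal F$. Then

$$\Gamma(\{0\})\ge\Big(1+\frac1{4k}\Big)^{d-1}.$$

*Proof:* In case i), put $k=1$. In case ii), put $\lambda=1$ and $\rho=0$; here $A_K\mathcal F\subseteq\mathcal F$ because $0\in\mathcal W$.

*Step 1: the weights.* Fix small $\varepsilon,\nu>0$ and a number $R\ge10$. Start from $x(0)=RM_1\mathbf 1$, so that $\|x(0)\|_{\mathcal F}=R$. Choose

$$\theta^\top S\theta=\sigma\sum_{j=1}^d\varepsilon^{2j}(\theta_j-\varepsilon\theta_{j+1})^2,\qquad\theta_{d+1}:=0,\quad\sigma>0. \tag{6}$$

Then $S\succ0$, and for $j\ge2$,

$$(S\theta)_j=\sigma\varepsilon^{2j-1}\big(2\varepsilon\theta_j-\theta_{j-1}-\varepsilon^2\theta_{j+1}\big). \tag{7}$$

The pair $(x(0),R\mathbf 1)$ is feasible in (3), and its cost is proportional to $\sigma$. By (5), the optimal cost never increases. We can therefore choose $\sigma$ so small that, for all $t$,

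$$\|z(t)-M_1\theta(t)\|_{\mathcal F}\le\nu,\qquad\|\Phi z(t)-M_1\theta(t)\|_{\mathcal F}\le\nu .$$

In particular, $|\theta_j(0)-R|\le2$. The same monotonicity shows that $\theta(t)$ is bounded.

*Step 2: the speed of an axis.* Fix $j$, let $e(t)$ be block $j$ of $x(t)-z(t)$, and put $\Delta_t=\theta_j(t+1)-\theta_j(t)$. With $A_{K,j}$ the corresponding block of $A_K$, equation (4) gives

$$e(t+1)=A_{K,j}e(t)+v_t-(\Delta_t-\rho)m_j,\qquad\|v_t\|_{\mathcal F_j}\le2\nu. \tag{8}$$

Hence $|\Delta_t-\rho|\le1+\lambda+2\nu$. For small $\nu$, this implies

$$-b\le\Delta_t\le3,\qquad b:=1+\lambda-\rho+2\nu. \tag{9}$$

We claim that, for a constant $c\in(0,2]$ given below,

$$(S\theta(t'))_j<0\ \text{ for }t'=t+1,\dots,t+k\quad\Longrightarrow\quad\theta_j(t+k)\ge\theta_j(t)+kc. \tag{10}$$

Suppose that $(S\theta(t+1))_j<0$. Moving $(z_j,\theta_j)$ in the direction $(m_j,1)$ leaves the first term of (3) unchanged and initially lowers the second. The move must be infeasible, so by convexity

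$$e(t+1)-hm_j\notin\mathcal F_j\quad\text{for all }h>0. \tag{11}$$

In case i), the point $A_{K,j}e(t)+v_t-(1-\lambda-2\nu)m_j$ belongs to $\mathcal F_j$. By (8), it equals $e(t+1)-hm_j$ with $h=1-\lambda+\rho-2\nu-\Delta_t$. Thus $h\le0$, which proves (10) with $c=1-\lambda+\rho-2\nu$.

In case ii), write the facet inequalities of $\mathcal F_j$ as $f(\cdot)\le1$. Let $c_0>0$ be the least nonzero value of $|f(m_j)|$ over all facets and axes. By (11), some facet has $f(e(t+1))=1$ and $f(m_j)\le-c_0$. Applying $f$ to (8) gives $\Delta_t\ge-2\nu/c_0$. If this happens $k$ times in a row, iterating (8) gives

$$1=\|e(t+k)\|_{\mathcal F_j}\le\tfrac12+\sum_{i=t}^{t+k-1}\big(|\Delta_i|+2\nu\big),\qquad|\Delta_i|\le\Delta_i+4\nu/c_0 .$$

This proves (10) with $c=1/(2k)-\nu(2+4/c_0)$.

*Step 3: propagation along the axes.* Put $\phi(t)=R-2+ct$. Since $R\ge10$ and $c\le2$, inequality (9) gives $\theta_i(t)\le R+2+3t\le3\phi(t)/c$.

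Let $\tau_j$ be the largest multiple of $k$ such that $\theta_i(t)\ge\phi(t)$ for all $i\ge j$ and all multiples $t$ of $k$ in $[0,\tau_j]$. Because $\theta$ is bounded, $0\le\tau_1\le\dots\le\tau_d<\infty$.

Fix $j\ge2$. Some axis $i\ge j$ falls below $\phi$ at time $\tau_j+k$. By (10), $(S\theta(t))_i\ge0$ for some $t\in(\tau_j,\tau_j+k]$. At this time, (9) shows that each of $\theta_{j-1}(t),\dots,\theta_d(t)$ is at least

$$\underline\theta:=\phi(\tau_{j-1})-b(t-\tau_{j-1}).$$

If $\underline\theta>0$, then (7) gives $\underline\theta\le\theta_{i-1}(t)\le2\varepsilon\theta_i(t)\le6\varepsilon\phi(t)/c$. If $\underline\theta\le0$, the bound $\underline\theta\le6\varepsilon\phi(t)/c$ is trivial. Substituting $c(t-\tau_{j-1})=\phi(t)-\phi(\tau_{j-1})$, we obtain

$$\phi(\tau_j)+kc\ge\phi(t)\ge q\,\phi(\tau_{j-1}),\qquad q:=\frac{b+c}{b+6\varepsilon}.$$

Consequently, $\|x(\tau_d)\|_{\mathcal F}\ge\phi(\tau_d)-2\ge q^{d-1}R-O(1)$, where the last term does not depend on $R$. Letting $R\to\infty$ gives $\Gamma\ge q^{d-1}$. Letting $\varepsilon,\nu\to0$ gives both assertions. ∎

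*Remark 4.2:* The weights (6) have the steady-state-aware form. They correspond to $d-1$ outputs $\theta_j-\varepsilon\theta_{j+1}$, a diagonal $Q_r$, and a smaller steady-state weight on the last axis. The coupling $\varepsilon$ need not tend to zero. For $\lambda=\rho=0$ and $\varepsilon=1/10$, the base $q$ is arbitrarily close to $5/4$, while the condition number of $S$ is at most $2\cdot100^{d-1}$. The peak is then at least a fixed power of the condition number. Part ii) allows $\mathcal W$ to have empty interior, as in the drone model of [3].

Next we show that peaking is at most exponential when the disturbances leave slack in the tube. Let $\chi$ be the ratio of the largest to the smallest value of $|x|$ on the boundary of $\mathcal F$.

*Theorem 4.3:* For any plant (1), suppose that $A_K\mathcal F\oplus\mathcal W_0\subseteq\lambda\mathcal F$ with $0\le\lambda<1$. Then

$$\Gamma(\mathcal W_0)\le\bar\Gamma:=\frac{1600\,n\chi^2}{(1-a)^6}\Big(\frac2{1-\lambda}\Big)^{2n}.$$

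Moreover, for all offset weights, $z(t)=x^\circ$ and $\theta(t)=\theta^\circ$ whenever $t\ge\bar\Gamma\,(\|x(0)-x^\circ\|_{\mathcal F}+1)$.

*Proof:* Multiply the whole cost by a constant so that $\|x\|_{\mathcal F}\le|x|\le\chi\|x\|_{\mathcal F}$. Put $R=\|x(0)\|_{\mathcal F}+1$. By (4), $\|x(t+1)-\Phi z(t)\|_{\mathcal F}\le\lambda$. Hence

$$\|z(t+1)-\Phi z(t)\|_{\mathcal F}\le1+\lambda, \tag{12}$$

$$V(z(t+1))\le\min\{V(y):y\in\Phi z(t)+(1-\lambda)\mathcal F\}. \tag{13}$$

*Step 1: linear growth.* Let $t_0=\lceil R\rceil\le2R$. By (12) and Theorem 3.3, for $t\le t_0$ both $|z(t)|$ and $|\Phi z(t)|$ are at most

$$\Gamma_0\chi(R+2t)\le R_1:=5\Gamma_0\chi R .$$

Write $V_t=V(z(t))$. For $t\le t_0$ we have $V_t\le R_1|Hz(t)|$, so (5) gives $V_{t+1}\le V_t-(1-a^2)V_t^2/R_1^2$. Passing to reciprocals yields $V_{t_0}\le R_1^2/((1-a^2)R)$. Since $|\Phi z-z|\le(1+a)|Hz|$, summing (5) gives

$$\sum_{t\ge t_0}\|\Phi z(t)-z(t)\|_{\mathcal F}^2\le\frac{R_1^2}{(1-a)^2R}.$$

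Apply $s\le1/n+ns^2/4$ to each of these nominal steps, and use (12). For all $k\ge0$, this gives

$$\|\Phi z(t_0+k)\|_{\mathcal F}\le\ell_k:=\ell_0+k\kappa(1-\lambda), \tag{14}$$

where

$$\kappa=\frac{1+\lambda+1/n}{1-\lambda},\qquad\ell_0=\frac{552\,n\chi^2R}{(1-a)^6}\ge R_1+\frac{nR_1^2}{4(1-a)^2R}.$$

*Step 2: nearly orthogonal directions.* Suppose that $z(t_0+T)\ne0$ for some $T\ge1$. Write each $\ell\in[\ell_0,\ell_T)$ as $\ell_k+\kappa h$ with $0\le h<1-\lambda$. Let $y(\ell)$ minimize $V$ over $\Phi z(t_0+k)+h\mathcal F$, and put $s(\ell)=\sqrt{V(y(\ell))}$.

The function $y$ is piecewise continuous, and $\|y(\ell)\|_{\mathcal F}\le\ell$ by (14). By (5) and (13), $s$ is positive and nonincreasing. Introduce the inner product $(v,v')=\langle v,Hv'\rangle$ and its unit vectors $\hat y(\ell)=y(\ell)/s(\ell)$.

For $v\in\mathcal F$ and small $h>0$, both points $y(\ell)\pm hv$ are feasible in the problem defining $y(\ell+\kappa h)$. Thus $s(\ell+\kappa h)\le s(\ell)-h|(\hat y(\ell),v)|+O(h^2)$. At each point where $s$ is differentiable, it follows that

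$$|(\hat y(\ell),v)|\le-\kappa s'(\ell)\,\|v\|_{\mathcal F}\quad\text{for all }v .$$

Apply this at $\ell'>\ell$ with $v=\hat y(\ell)$, whose $\mathcal F$-norm is at most $\ell/s(\ell)$. Since $\int_\ell^{\ell_T}(-s')\le s(\ell)$,

$$\int_\ell^{\ell_T}|(\hat y(\ell'),\hat y(\ell))|\,d\ell'\le\kappa\ell .$$

The integrand is at most one and $1/\ell'$ is decreasing. Therefore

$$\int_\ell^{\ell_T}(\hat y(\ell'),\hat y(\ell))^2\,\frac{d\ell'}{\ell'}\le\int_\ell^{(1+\kappa)\ell}\frac{d\ell'}{\ell'}=\ln(1+\kappa). \tag{15}$$

*Step 3: counting dimensions.* Consider the operator $Zv=\int_{\ell_0}^{\ell_T}(\hat y(\ell),v)\,\hat y(\ell)\,d\ell/\ell$, which is self-adjoint for $(\cdot,\cdot)$. Its trace is $\mu=\ln(\ell_T/\ell_0)$. By (15) and symmetry, $\operatorname{tr}Z^2\le2\mu\ln(1+\kappa)$. The inequality $(\operatorname{tr}Z)^2\le n\operatorname{tr}Z^2$ now gives

$$\ell_T\le\ell_0(1+\kappa)^{2n}\le\mathrm e\,\ell_0\Big(\frac2{1-\lambda}\Big)^{2n}\le\bar\Gamma R-1 .$$

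This bound also holds for $T=0$. Together with Step 1, it shows that $\|\Phi z(t)\|_{\mathcal F}\le\bar\Gamma R-1$ for all $t$. Hence $\|x(t)\|_{\mathcal F}\le\bar\Gamma R$ for all $t$. Finally, $t_0+T\le\ell_T<\bar\Gamma R$ whenever $z(t_0+T)\ne0$, and $z(t)=0$ implies $\theta(t)=0$. This proves the settling bound. ∎

*Remark 4.4:* If $0$ is interior to a convex $\mathcal W$, Theorem 4.3 applies to $\mathcal W_0=\rho\mathcal W$ for every $\rho<1$. For $d$ copies of one such axis, with the same tube and stage weights, $a$ and $\lambda$ do not depend on $d$, and $\chi=O(\sqrt d)$. Theorems 4.1 and 4.3 then give $\Gamma(\{0\})=\mathrm e^{\Theta(d)}$. In the same norm, Theorem 3.3 bounds the amplification of SSA-MPC by $O(\sqrt d)$.

*Remark 4.5:* Two modifications remove the exponential growth without adding online computation. The first is to set $z(0)=x(0)$ and propagate the nominal state without re-optimizing it, a standard variant of tube MPC [14]. Then $x(t)\in\Phi^tx(0)+\mathcal F$, and Theorem 3.3 applies. The second is to keep $S\succeq cM_1^\top PM_1$ for a fixed $c>0$. Then $\frac c{1+c}|z|^2\le V(z)\le|z|^2$, and (5) gives $|z(t)|\le\sqrt{1+1/c}\,|z(0)|$. A large weight ratio is thus better obtained by raising $Q_r$ than by lowering $Q_{sx}$.

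## V. Case Study: Integrators

Theorem 4.1 uses the product structure of the tube, so one may ask whether another shape avoids peaking. Let $A=B=I_n$ and $K=-I_n$, and let $Q_x$ and $Q_u$ be multiples of the identity. The minimal invariant set is $\mathcal F=\mathcal W$.

We scale the cost so that $P=I$, making $|\cdot|$ Euclidean. With $M_1=I$, we have

$$x(t+1)=\Phi z(t)+w(t),\qquad\Phi=I-(1-a)H,\qquad H=I-(I+S)^{-1}.$$

Every symmetric $H$ with $0\prec H\prec I$ arises from some offset weights.

*Theorem 5.1:* For this plant and $0\le\rho<1$, the following hold.

i) If $\mathcal W$ is a cube $[-\beta,\beta]^n$, then

$$\Big(\frac2{1-\rho}\Big)^{n-1}\le\Gamma(\rho\mathcal W)\le\frac{1600\,n^2}{(1-a)^6}\Big(\frac2{1-\rho}\Big)^{2n}.$$

ii) If $\mathcal W$ is a Euclidean ball, then

$$\Gamma(\rho\mathcal W)=(1-\rho^2)^{-(n-1)/2}.$$

In particular, $\Gamma(\mathcal W)=\infty$ for $n\ge2$.

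iii) If $\rho>0$, there is $c(\rho)>0$ such that $\Gamma(\rho\mathcal W)\ge\frac12\mathrm e^{c(\rho)n}$ for every $n$ and every symmetric convex compact $\mathcal W\subset\mathbb R^n$ with nonempty interior.

The proof uses two lemmas. The first encloses a reachable set in a moving ellipsoid, a classical technique [15], with a choice of axes that gives the exact constant.

*Lemma 5.2:* Let $H=H^\top\succ0$ have $k$ distinct eigenvalues. Let $\Delta(t)$ be piecewise constant, with spectral norm at most $\rho<1$. Then every solution of $\dot\xi=-(I-\Delta(t))H\xi$ satisfies

$$|\xi(t)|\le(1-\rho^2)^{-(k-1)/2}|\xi(0)|,\qquad t\ge0 .$$

*Proof:* The case $\rho=0$ is immediate, so let $\rho>0$. Let $h_1>\dots>h_k$ be the eigenvalues. Let $\xi_i$ and $v_i$ be the components of $\xi$ and $v=\Delta H\xi$ in the corresponding eigenspaces. Define positive functions $\omega_i$ by the globally Lipschitz system

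$$\dot\omega_i=-h_i\omega_i+\rho^2f,\qquad f=\max_jh_j\omega_j,\qquad\omega_i(0)=1 .$$

Completing the square and using $h_i/\omega_i\ge h_i^2/f$, we find

$$\frac d{dt}\sum_i\frac{|\xi_i|^2}{\omega_i}=\sum_i\Big(-\frac{h_i|\xi_i|^2}{\omega_i}+\frac{2\xi_i^\top v_i}{\omega_i}-\frac{\rho^2f|\xi_i|^2}{\omega_i^2}\Big)\le-\frac{|H\xi|^2}f+\frac{|v|^2}{\rho^2f}\le0 .$$

Also $\omega_i\le\omega_k$, since these functions have the same forcing and $h_i\ge h_k$. Hence $|\xi(t)|^2\le\omega_k(t)|\xi(0)|^2$, and it remains to bound $\omega_k$.

For $j<k$, put $\psi_j=\max_{i\le j}h_i\omega_i-\max_{i>j}h_i\omega_i$. When $h_i\omega_i=f$, the derivative of $h_i\omega_i$ is $-h_i(1-\rho^2)f$. So at each zero of $\psi_j$, its right derivative is at most $-(h_j-h_{j+1})(1-\rho^2)f<0$. Once $\psi_j$ is nonpositive, it therefore remains so. It follows that the largest index attaining the maximum $f$ is nondecreasing in time.

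Thus $[0,\infty)$ splits into consecutive, possibly empty, intervals $I_1,\dots,I_k$, with $\dot\omega_j=-(1-\rho^2)f$ on $I_j$. The function $U(t)=1+\rho^2\int_0^tf$ dominates every $\omega_i$. Positivity of $\omega_j$ gives $\int_{I_j}f\le U(\inf I_j)/(1-\rho^2)$. So $U$ grows by a factor of at most $1/(1-\rho^2)$ on each interval. Hence $\omega_k\le(1-\rho^2)^{-(k-1)}$ on $I_1\cup\dots\cup I_{k-1}$, and $\omega_k$ decreases on $I_k$. ∎

*Lemma 5.3:* Let $0\le\eta<\rho<1$. Suppose that a subspace $E\subseteq\mathbb R^n$ and a linear map $\Xi=(\xi_1,\dots,\xi_d):\mathbb R^n\to\mathbb R^d$ satisfy

$$\mathbb B^d\subseteq\Xi(\mathcal W\cap E)\subseteq\sqrt{1+\eta^2}\,\mathbb B^d. \tag{16}$$

Then $\Gamma(\rho\mathcal W)\ge(1+\eta^2)^{-1/2}\big(1-(\rho-\eta)^2\big)^{-(d-1)/2}$.

*Proof:* Let $E_k=\{z\in E:\xi_1(z)=\dots=\xi_k(z)=0\}$, with $E_0=E$. For small $\delta>0$, choose the weights so that

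$$V_\delta(z)=\delta\operatorname{dist}(z,E)^2+\sum_{k=1}^d\delta^{k+1}\xi_k(z)^2+\delta^{d+2}|z|^2 .$$

As $\delta\to0$, we have $\Phi\to I$.

*Step 1: the limit dynamics.* Suppose that $x^\delta\to x\in E_{k-1}$, and that the minimizers $z^\delta$ of $V_\delta$ over $x^\delta-\mathcal W$ converge to $z$. Then

$$z\ \text{ minimizes }|\xi_k|\text{ over }x-(\mathcal W\cap E_{k-1}). \tag{17}$$

Indeed, each $y\in x-(\operatorname{int}\mathcal W\cap E_{k-1})$ is feasible for small $\delta$. So $V_\delta(z^\delta)\le\delta^{k+1}(\xi_k(y)^2+O(\delta))$, which forces $z\in E_{k-1}$ and $|\xi_k(z)|\le|\xi_k(y)|$. Such points $y$ are dense in the set in (17).

We now construct a finite disturbance sequence. At each time we pass to a subsequence of $\delta\to0$ along which the minimizer converges, and choose $w(t)$ from the limits obtained so far. Below, $x(t)$ and $z(t)$ denote these limits. They satisfy $x(t+1)=z(t)+w(t)$. Under the resulting disturbance sequence, actual closed-loop trajectories approximate them arbitrarily well.

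*Step 2: the disturbance.* Put $s=\rho-\eta$ and $c=\sqrt{1-s^2}$. Define unit vectors by $q_d=\mathbf e_d$ and $q_k=s\mathbf e_k+cq_{k+1}$. For large $R$, use (16) to choose $x(0)\in E$ with $\Xi x(0)=Rq_1$ and $\|x(0)\|_{\mathcal F}\le R$. Put $R_k=Rc^{-(k-1)}$. All $O(1)$ terms below are bounded independently of $R$.

We show by induction on $k$ that we can reach

$$z(t)\in E_{k-1},\qquad\Xi z(t)=R_kq_k+O(1). \tag{18}$$

For $k=1$, this holds at $t=0$ by (17). Suppose that it holds for some $k<d$. As long as $\xi_k(z(t))\ge3$, choose $w(t)\in\rho\mathcal W\cap E_{k-1}$ with

$$\Xi w(t)=sq_k+v_t .$$

Here $v_t=0$ at the first such step, and $v_t=\Xi(x(t)-z(t))-\mathbf e_k$ afterwards. The first $k-1$ coordinates of $sq_k+v_t$ vanish, so (16) permits this choice whenever $|v_t|\le\eta$.

That condition is preserved. We have $\xi_k(x(t+1))\ge2>\sqrt{1+\eta^2}$. By (17), $x(t+1)-z(t+1)$ therefore maximizes $\xi_k$ over $\mathcal W\cap E_{k-1}$. Its image under $\Xi$ has $k$-th coordinate at least one and squared norm at most $1+\eta^2$. Hence $|v_{t+1}|\le\eta$ and $\xi_k(z(t+1))>0$. Furthermore,

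$$\Xi z(t+1)-\Xi z(t)=-c^2\mathbf e_k+sc\,q_{k+1}+v_t-v_{t+1}.$$

The errors telescope. After $sR_k/c^2+O(1)$ steps, we have $0<\xi_k(z)<3$ and

$$\Xi z=R_k(c+s^2/c)\,q_{k+1}+O(1)=R_{k+1}q_{k+1}+O(1).$$

Now apply $w=0$. By (16) and (17), each step lowers $|\xi_k(z)|$ by at least one or makes it zero. Within three steps $z$ enters $E_k$, which proves (18) for $k+1$.

For $k=d$, relations (16) and (18) give $\|x(t)\|_{\mathcal F}\ge R_d/\sqrt{1+\eta^2}-O(1)$. Letting $R\to\infty$ proves the lemma. ∎

*Proof of Theorem 5.1:* For i), apply Theorem 4.1 i) with $\lambda=0$, and Theorem 4.3 with $\lambda=\rho$ and $\chi^2=n$.

For ii), scale $\mathcal W$ to $\mathbb B^n$ and put $G=(1-\rho^2)^{-(n-1)/2}$. When $\rho>0$, the lower bound is Lemma 5.3 with $E=\mathbb R^n$, $\Xi=I$, and $\eta=0$. When $\rho=0$, it follows by taking $t=0$ and $x(0)$ large.

For the upper bound, fix $H$. Let $\mathcal N(\xi_0)$ be the supremum of $|\xi(t)|$ over all $t\ge0$ and all solutions in Lemma 5.2 that start at $\xi_0$. This is a norm with $|\cdot|\le\mathcal N\le G|\cdot|$. For each constant $\Delta$ of spectral norm at most $\rho$, the maps $\exp(-t(I-\Delta)H)$, $t\ge0$, do not increase $\mathcal N$. For $\gamma>0$, neither does their average

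$$\big(I+\gamma(I-\Delta)H\big)^{-1}=\int_0^\infty\mathrm e^{-t}\exp\big(-t\gamma(I-\Delta)H\big)\,dt .$$

Sign changes in an orthonormal eigenbasis of $H$ preserve $\mathcal N$. The matrix $\Phi$ is diagonal in that basis with entries in $[0,1]$, so it is a convex combination of sign changes. Hence $\Phi$ does not increase $\mathcal N$ either.

If $z(t+1)\ne0$, optimality gives $x(t+1)-z(t+1)=\gamma Hz(t+1)$ for some $\gamma>0$, and this vector has length one. The matrix $\Delta=w(t)\big(x(t+1)-z(t+1)\big)^\top$ has spectral norm at most $\rho$, and

$$\big(I+\gamma(I-\Delta)H\big)z(t+1)=x(t+1)-w(t)=\Phi z(t).$$

Thus $\mathcal N(z(t))$ is nonincreasing. Also $|z(0)|\le|x(0)|$, since $z(0)$ is either zero or of the form $(I+\gamma H)^{-1}x(0)$. Therefore $|x(t+1)|\le G|x(0)|+\rho$, which gives $\Gamma(\rho\mathcal W)\le G$. Letting $\rho\to1$ gives the assertion about $\Gamma(\mathcal W)$.

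For iii), we use two published results, in which distance means Banach–Mazur distance.

- Every $n$-dimensional normed space has a quotient of a subspace, of dimension at least $n/2$, whose distance from Euclidean space is at most an absolute constant $C_0$ (Milman [16]).
- For each $\alpha>0$ there is $c_1(\alpha)>0$ such that every $k$-dimensional normed space within distance $C_0$ of Euclidean space has a subspace, of dimension at least $c_1(\alpha)k/C_0^2$, within distance $1+\alpha$ of Euclidean space [17].

A subspace of a quotient of a subspace is again a quotient of a subspace. Applied to $(\mathbb R^n,\|\cdot\|_{\mathcal W})$, these results therefore give (16) with $\eta=\rho/2$ and $d\ge c_2(\rho)n$, where $c_2(\rho)>0$. Lemma 5.3 yields

$$\Gamma(\rho\mathcal W)\ge(1+\rho^2/4)^{-1/2}(1-\rho^2/4)^{-(d-1)/2}\ge\tfrac12\mathrm e^{\rho^2d/8}. \qquad\blacksquare$$

## VI. Conclusion

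Away from the constraints, SSA-MPC has a transient bound that is independent of the offset weights and the dimension. RSSA-MPC does not inherit it: re-optimizing the nominal state produces exponential peaking on decoupled plants even without disturbances. When the tube has slack, the convergence guarantee of [3] can be strengthened to weight-independent bounds on overshoot and settling time, but the overshoot constant must grow exponentially with the dimension. The examples use offset weights that are widely spread and small relative to the stage weights, and Remark 4.5 gives two ways to avoid the effect. The peaking factor of integrators is determined exactly for a ball. For a cube, a factor of two in the exponent remains open.
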